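\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Black-Box Separation of 3-Player from 2-Player\\ Approximate Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Approximate Nash equilibrium in $k$-player games reduces to the 2-player problem, but the accuracy required of the 2-player solution grows with the size of the game. We prove that for black-box reductions of polynomial size such a loss is unavoidable. Consider a randomized algorithm that makes $q$ payoff queries to an $n\times n\times n$ game, and $q$ adaptive calls to a solver that returns an arbitrary $\delta$-well-supported equilibrium of an $N\times N$ game. Every payoff handed to the solver is itself computed from $q$ payoffs of the input. We show that for some absolute constant $\epsilon>0$, no such algorithm finds an $\epsilon$-Nash equilibrium when $\delta>0$ is constant, $N=\mathrm{poly}(n)$ and $q=n^{o(1)}$. For polylogarithmic $q$, polynomial size forces $\delta=O((\log n)^{-1/4})$, and constant accuracy forces $N=n^{\Omega((\log n)^{1/12})}$. The proof uses no complexity assumption. It does not apply to reductions that read their whole input.
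\end{abstract}

\section{Introduction}

This paper asks whether two players are as hard as three when the goal is a Nash equilibrium of constant accuracy. At inverse polynomial accuracy they are, since both problems are PPAD-complete \cite{DGP09,CDT09}. Feige and Talgam-Cohen \cite{FT10} explained this equivalence by a direct reduction. It turns a $k$-player game with $n$ strategies per player into a bimatrix game of polynomial size, each of whose payoffs depends on at most one payoff of the input. To deliver accuracy $\epsilon$ for fixed $k$, it needs the bimatrix game solved to accuracy $\mathrm{poly}(\epsilon/n)$.

The dependence on $n$ matters. Constant accuracy can be reached in quasi-polynomial time \cite{LMM03}, so for constant $\epsilon$ the reduction replaces a quasi-polynomial problem by a PPAD-complete one. It therefore transfers no constant-accuracy algorithm from two players to three. A reduction whose loss did not depend on $n$ would make bimatrix games the universal case in this regime as well.

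We show that no such reduction exists in the black-box model, in which the reduction may compute freely but each payoff that it writes down depends on a small part of the input. This holds even if the reduction is randomized and solves $n^{\Omega(1)}$ bimatrix games in sequence. For exact equilibria, irrational numbers separate three players from two \cite{Nas51}. Our result gives a second separation, at the other end of the range of accuracies.

The obstacle is again multiplication. In a 3-player game, two players may each mix over $\log n$ hidden strategies. The payoff of the third is then an average over $\log^2 n$ pairs. A bimatrix game of polynomial size has an approximate equilibrium with $O(\log n)$ pure strategies. Each of them can name only a few hidden strategies, so together they cover only $O(\log n)$ pairs.

There are two natural ways around this count, and most of the proof is spent on closing them. First, the covered pairs could be a random sample. We therefore offer so many nearly equivalent strategies that the solver can choose ones on which the sample is misleading. Second, a strategy outside the support could expose the error by being a profitable deviation. We show that a deviation learns about only a few more rows and columns of the table of pairs, and that decoys prevent it from profiting from them. Finally we chain many such averages along a hidden line, and show that a call to the solver advances along the line by at most one step.

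\subsection{Preliminaries}

Let $[n]=\{1,\dots,n\}$. Logarithms are in base 2.

\paragraph{Games and Approximate Equilibria}
Games are in normal form, with payoffs in $[0,1]$. A mixed strategy profile is an \emph{$\epsilon$-Nash equilibrium} if no player can gain more than $\epsilon$ by deviating. It is a \emph{$\delta$-well-supported Nash equilibrium} ($\delta$-WSNE) if every pure strategy played with positive probability earns within $\delta$ of a best response. The problem $\epsilon$-3NASH is to find an $\epsilon$-Nash equilibrium of a 3-player game with $n$ pure strategies per player. We use the weaker notion for the 3-player game and the stronger one for bimatrix games, so our lower bound holds for every combination of the two.

\paragraph{Sparse Profiles}
A profile of a bimatrix game is \emph{$S$-sparse} if each player mixes uniformly over a list of $S$ pure strategies, with repetitions allowed.

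\begin{fact}[Sparse Equilibria \cite{Alt94,LMM03}]\label{fac:sparse}
If $N\ge2$ and $S\ge100\log N/\delta^2$, then every bimatrix game with at most $N$ strategies per player has an $S$-sparse $(\delta/4)$-WSNE.
\end{fact}

Indeed, sample both lists from an exact equilibrium. By Hoeffding's inequality, with positive probability no pure strategy has its expected payoff changed by more than $\delta/8$.

\subsection{Our Results}

\begin{definition}[Black-Box Reduction]\label{def:bb}
An \emph{$(N,\delta,q)$-reduction} is a randomized algorithm of unbounded running time, whose input is a 3-player game $G$. It may take each of the following actions up to $q$ times, adaptively and in any order:
\begin{itemize}
\item \emph{Query:} read one payoff of $G$.
\item \emph{Call:} describe a bimatrix game with at most $N$ strategies per player, by giving for each payoff a decision tree that computes it from at most $q$ payoffs of $G$. A \emph{solver} returns a $\delta$-WSNE of this game.
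\end{itemize}
Its \emph{success probability} for $\epsilon$-3NASH is the probability that it outputs an $\epsilon$-Nash equilibrium of $G$, for the worst game and the worst solver. The solver's choice among the valid answers may depend on $G$ and on the calls so far.
\end{definition}

The trees of a single call may together read all of $G$. The reduction of \cite{FT10} has $q=1$, $N=\mathrm{poly}(n)$ and $\delta=1/\mathrm{poly}(n)$ for constant $\epsilon$, and it always succeeds. Some bound on $q$ is necessary, since an algorithm that reads all of $G$ needs no solver.

\begin{theorem}[Main]\label{thm:main}
There are absolute constants $\epsilon,c,C>0$ such that the following holds. Let $n\ge2$ and $N=n^r$ with $r\ge1$, and suppose that
\[
\frac{Cr^3}{(\log n)^{1/4}}\le\delta<1\qquad\text{and}\qquad q\le n^{c\delta/r^4}.
\]
Then every $(N,\delta,q)$-reduction has success probability at most $n^{-c\delta/r^4}$ for $\epsilon$-3NASH.
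\end{theorem}

\begin{corollary}
For this $\epsilon$, consider $(N,\delta,q)$-reductions that have constant success probability.
\begin{enumerate}
\item If $N=\mathrm{poly}(n)$ and $\delta>0$ is constant, then $q=n^{\Omega(1)}$.
\item If $N=\mathrm{poly}(n)$ and $q\le2^{\sqrt{\log n}}$, then $\delta=O((\log n)^{-1/4})$.
\item If $\delta>0$ is constant and $q\le2^{\sqrt{\log n}}$, then $N=n^{\Omega((\log n)^{1/12})}$.
\end{enumerate}
\end{corollary}

The same bounds hold for every fixed number $k\ge3$ of players, by adding idle players.

\medskip
\begin{proofof}{Theorem~\ref{thm:main}}
Theorem~\ref{thm:game} (hard games) gives a random game whose payoffs are computed from a memory, and whose $\epsilon$-Nash equilibria reveal the end of a hidden line. Theorem~\ref{thm:solver} (uninformative solver) shows that $t$ calls, with trees that read $t$ memory addresses, find this end with probability at most $R^{-1/5}$. Here $R=n^{\Theta(\delta/r^4)}$ and $t=\lfloor R^{1/10}\rfloor$.

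A payoff depends on at most 201 addresses. Each address holds one of three values, and it can be read by one call, in which the row player is paid 1 for the right value and 0 otherwise. So Theorem~\ref{thm:solver} applies when $202q\le t$, and the theorem follows for small enough $c$.
\end{proofof}

\subsection{Related Work}

\paragraph{Reducing the number of players}
Bubelis \cite{Bub79} reduces exact equilibria from $k$ players to three. The reductions of \cite{DGP09,CDT09,FT10} reach two players, at an accuracy that depends polynomially on the size of the game. Deng, Li, Wang and Zhang \cite{DLWZ26} recently showed that any constant accuracy reduces to any other in polynomial time, if the number of players may grow to a larger constant. Theorem~\ref{thm:main} limits the opposite trade.

\paragraph{Lower bounds}
Under the exponential time hypothesis for PPAD, Rubinstein \cite{Rub16} shows that the quasi-polynomial algorithm of \cite{LMM03} is nearly optimal already for two players. Golowich \cite{Gol26} treats vanishing accuracy. These results give the two problems nearly the same conditional running time, but they yield no reduction between them. Query and communication lower bounds for bimatrix games \cite{BR17,GR18} do not help in our model, where one call solves such a game. Black-box separations of total search problems go back to \cite{BCE98}; see \cite{BJ12} for reductions with many calls.

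\paragraph{Techniques}
Our 3-player game is assembled from known ideas. It uses an Alth\"ofer-style gadget that forces uniform mixing \cite{Alt94,BPR16}, an imitation game with quadratic payoffs \cite{BR17}, and a Lipschitz map that follows a line, in the spirit of \cite{HPV89,LS85,Rub16}. Lemma~\ref{lem:robust} is a variant of the satisfiability coding lemma \cite{PPZ99} and of its entropy versions \cite{MW19,ST18}. Fooling each deviation by a different legal instance is the idea behind top-down circuit lower bounds \cite{HJP95}. To our knowledge the covering lemma (Lemma~\ref{lem:cover}) and the solver of Section~\ref{sec:solver} are new.

We do not claim that the exponent $1/4$ is optimal. We also do not rule out arbitrary polynomial-time reductions; doing so would imply $\mathrm{PPAD}\not\subseteq\mathrm{FP}$.

\section{A 3-Player Game that Follows a Hidden Line}\label{sec:game}

Section~\ref{sub:instance} defines a random instance. It contains a line $v_0,\dots,v_t$ on the vertex set $[m]$, and it is stored in a \emph{memory} $M$, an array with entries in $\{-1,0,1\}$.

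\begin{theorem}[Hard Games]\label{thm:game}
There are absolute constants $\epsilon>0$ and $c_0$, a map $M\mapsto G(M)$ from memories to 3-player games, and a fixed rule that assigns a vertex to every mixed profile, with the following properties. The game $G(M)$ has at most $m^{c_0}$ strategies per player, and each payoff depends on at most 201 addresses of $M$. With probability $1-O(1/m)$ over the instance, the rule assigns $v_t$ to every $\epsilon$-Nash equilibrium of $G(M)$.
\end{theorem}

\subsection{The Random Instance}\label{sub:instance}

\paragraph{Parameters}
Let $n,N,r,\delta$ be as in Theorem~\ref{thm:main}. Let $m=\lfloor n^{1/c_0}\rfloor$; strategies are duplicated to bring their number up to $n$. With $\gamma=10^{-11}$, set
\begin{gather*}
T=\lceil\log m\rceil,\qquad
\rho=\Big\lceil\frac{2\log(2N)}{\log m}\Big\rceil+2,\qquad
s=\Big\lceil\frac{10\sqrt{\log N}}{\delta}\Big\rceil,\qquad S=s^2,\qquad\Delta=32\rho s,\\
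\Lambda=4\Big\lceil\frac{250\rho^3}{\delta}\Big\rceil,\quad
R=2^{\lfloor\gamma\log m/(\rho\Lambda)\rfloor},\quad
U=R^{2\Lambda+1},\quad\sigma=\frac1{2TUR},\quad t=\lfloor R^{1/10}\rfloor.
\end{gather*}
Thus $\rho=\Theta(r)$, $\Delta=O(r^{3/2}\sqrt{\log n}/\delta)$ and $\log R=\Theta(\delta\log n/r^4)$. For large enough $C$, the assumption on $\delta$ gives
\begin{equation}\label{eq:par}
2^\Delta\le R^{1/4},\qquad s\ge200\rho\,(8/\delta)^2,\qquad\Lambda\le T,\qquad U\le1/\sigma\le R^{3\Lambda}\le m^{3\gamma/\rho}.
\end{equation}
Since $\delta<1$ forces $\log n>C^4$, we may assume that $n$ is large. The numbers $T,\rho,S,\log N$ are polynomial in $\log n$, while $R\ge2^{\sqrt{\log n}}$. So they are all $R^{o(1)}$.

\paragraph{Vertices and Records}
Let $v_0=1$, and let $v_1,\dots,v_t$ be uniformly random distinct vertices other than $v_0$. Each remaining vertex is independently a \emph{dummy} or \emph{absent}, with probability $1/2$ each. The line vertices and the dummies are \emph{present}. Every present vertex has an independent \emph{record} with three parts.
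\begin{itemize}
\item \emph{Names.} A vertex has four kinds of \emph{items}. There are $TU$ \emph{row items} and $TU$ \emph{column items}, each kind divided into $T$ classes of size $U$. There are $\Lambda$ \emph{probes}, each forming its own class. There are $2m$ \emph{pointers}, $(+,u)$ and $(-,u)$ for $u\in[m]$. Every item gets an independent uniform \emph{name} in $[m]$.

\item \emph{Scores.} Every row or column item $a$ gets an independent \emph{score} $W_a$, which is a set of probes. Its \emph{level} $|W_a|$ equals $\ell$ with probability $R^{-2\ell}$ for $1\le\ell\le\Lambda$, and is 0 otherwise. Given the level, $W_a$ is uniform. The \emph{weight} of $a$ is
\[\omega_a=\min\{1,\max\{0,4|W_a|/\Lambda-1\}\}.\]
The item is \emph{strong} if $\omega_a>0$, that is, if its level exceeds $\Lambda/4$.

\item \emph{Tables.} A \emph{cell} is a pair $(a,b)$ of a row item and a column item. A table with \emph{active set} $Y$ gives the cells independent values in $\{\pm1\}$, with mean $\omega_a\omega_b/2$ if $a\in Y$ or $b\in Y$, and with mean 0 otherwise. In a \emph{planted} table all row and column items are active. In a \emph{null} table each is active independently with probability $\sigma$. Every pointer gets an independent null table.
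\end{itemize}
The line is marked by planted tables. For $k\ge1$, the table of $(-,v_{k-1})$ in the record of $v_k$ is drawn planted instead of null. For $k<t$, we draw one more planted table $\Phi_k$ from the scores of $v_k$. It \emph{overrides} the table of $(+,v_{k+1})$ at $v_k$ in the memory. The overridden table remains part of the record, so neither the record of $v_k$ nor $\Phi_k$ depends on $v_{k+1}$.

The active items of null tables are the decoys mentioned in the introduction. The levels provide the nearly equivalent strategies.

\paragraph{The Memory}
An \emph{address} consists of a vertex and up to three (item, name) pairs. It is \emph{live} if the vertex is present and all the names are right. An address that is not live holds 0. There are three forms of addresses, and when live they hold the following values:
\begin{itemize}
\item for a probe, the value 1;
\item for a row or column item $a$ and a probe $j$, the indicator of $j\in W_a$;
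\item for a pointer, a row item $a$ and a column item $b$, the value of $(a,b)$ in the table of the pointer.
\end{itemize}

A \emph{transversal} of a present vertex consists of one item of level at least $\Lambda/2$ from each row class and from each column class. It spans $T^2$ cells.

\begin{lemma}[Typical Instances]\label{lem:typical}
With probability $1-O(1/m)$, the following holds at every present vertex. Every row or column class has an item of level $\Lambda$. On every transversal, each planted table has average at least $0.4$, and each null table has average at most $10^{-4}$.
\end{lemma}

\begin{proof}
A class has no item of level $\Lambda$ with probability $(1-R^{-2\Lambda})^U\le e^{-R}$. A null table has more than $10^{-4}T$ active items with probability at most $R^{-10^{-4}T}\le m^{-4}$. Condition on scores and active sets for which neither event occurs. On a transversal, the expected average is $1/2$ for a planted table and at most $5\cdot10^{-5}$ for a null table. By Hoeffding's inequality, the stated bound fails with probability at most $\exp(-10^{-9}T^2)$. There are $O(m^2)$ tables, and each has at most $U^{2T}\le2^{6\gamma T^2}$ transversals.
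\end{proof}

\subsection{A Map that Follows the Line}

Let $\Sigma$ be the simplex of distributions on $[m]$, and let $e_v$ be the point mass on $v$.

\begin{lemma}[Line Map]\label{lem:map}
Every line $v_0,\dots,v_t$ with $v_0=1$ has a map $g:\Sigma\to\Sigma$ such that:
\begin{enumerate}
\item $g(z)$ is determined by $z$ and by the predecessors and successors, if any, of the vertices $v$ with $z_v>0.1$;
\item $\|g(z)-g(z')\|_1=O(\|z-z'\|_\infty)$, with an absolute constant;
\item if $\|z-g(z)\|_\infty\le0.1$ then $z_{v_t}\ge0.9$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v$ off the line let $h_v=0$. For $v$ on the line let
\[h_v=\max\big\{0,\;z_v-\max\{0.1,\max_u z_u\}\big\},\]
where $u$ ranges over all vertices other than $v$ and its neighbors on the line. Any two vertices in the support of $h$ are neighbors, so this support lies within one edge. Let $\lambda=\|h\|_1$, and if $\lambda>0$ let $x=\sum_k kh_{v_k}/\lambda$. Let $\Gamma:\mathbb{R}\to\Sigma$ be the piecewise linear path with $\Gamma(k)=e_{v_k}$, constant to the left of 0 and to the right of $t$. Define
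\[
g(z)=(1-\alpha)e_{v_0}+\alpha\,\Gamma(x+f),\qquad\alpha=\min\{1,4\lambda\},\qquad f=\min\{1,\max\{-1,8\lambda-3\}\}.
\]
Property 1 holds because $|f|\le1$, and because a vertex other than $v_0$ is on the line exactly when it has a predecessor.

For property 2, note that $\|h-h'\|_1\le8\|z-z'\|_\infty$. If $h$ and $h'$ have disjoint supports, then $\|g(z)-g(z')\|_1\le8(\lambda+\lambda')=8\|h-h'\|_1$. Otherwise both supports lie within three consecutive vertices, and so $|x-x'|\le2\|h-h'\|_1/\lambda$. The factor $1/\lambda$ is cancelled by $\alpha\le4\lambda$, and $\alpha,f,\Gamma$ are Lipschitz.

For property 3, note that $h_v>0$ implies $z_v>0.1$ and hence $g(z)_v>0$. Suppose first that $\lambda\le1/4$, so $f=-1$. If $\lambda>0$, let $v_k$ be the last vertex in the support of $h$. Then $g(z)$ is supported on $v_0$ and on vertices before $v_k$, so $k=0$. Thus $g(z)=e_{v_0}$, as is also the case when $\lambda=0$. But then $\lambda\ge0.8$, a contradiction.

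So $\lambda>1/4$, and $g(z)$ is supported on one edge. Then $z$ has mass at least $0.8$ on this edge, and at most $0.1$ on every other vertex. Hence $\lambda\ge0.6$ and $f=1$. Let $v_k$ be the first vertex in the support of $h$. If $k<t$ then $g(z)$ is supported after $v_k$, which is impossible. So $k=t$ and $g(z)=e_{v_t}$.
\end{proof}

\subsection{Construction}

Let $D$ be a large integer constant. Each player controls several \emph{agents}. She chooses an action for each of them, and receives the sum of their payoffs.
\begin{itemize}
\item Player 1 controls the \emph{row selector}, the \emph{leader}, and the \emph{tester} of the probe selector.
\item Player 2 controls the \emph{column selector} and the \emph{imitator}.
\item Player 3 controls the \emph{probe selector}, the \emph{reader}, and the testers of the row and column selectors.
\end{itemize}
Several agents can jointly \emph{form} an address. The value they form is its content if they all chose the same vertex, and 0 otherwise.

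\paragraph{Selectors and Testers}
A selector chooses a vertex, an item of its kind, and a name. The \emph{reward} of the probe selector is the content of the address it chose. The reward of the row or column selector is the value that it forms with the probe selector.

The tester of a selector with $k$ classes chooses a vertex $v$ and a vector $\psi\in\{\pm1\}^k$. Let $X=\psi_j$ if the selector chose $v$ and an item of class $j$, and let $X=0$ if it chose another vertex. The selector is paid its reward minus $DX$. The tester is paid $X-z'_v\cdot\frac1k\sum_j\psi_j$, where $z'$ is the action of the imitator.

\paragraph{The Reader}
The reader chooses a set $I$ of at most 200 triples (vertex, pointer, name). For each triple it is paid the value that the triple forms with the row and column selectors, minus $5\cdot10^{-4}$.

\paragraph{The Leader and the Imitator}
These agents choose points $z$ and $z'$ of $\Sigma$, respectively, whose coordinates are multiples of $1/D$. The imitator is paid $-\|z'-z\|_2^2$, and the leader is paid $-\|z-g(z',I)\|_2^2$. Here $g(z',I)$ is the value of $g(z')$ computed by property 1 of Lemma~\ref{lem:map}, taking the pointers in $I$ as the complete list of successors ($+$) and predecessors ($-$) of the vertices with $z'_v>0.1$. If no line agrees with this list, then $g(z',I)=e_{v_0}$.

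\medskip
All total payoffs lie in $[-2D,2D]$. We rescale them to $[0,1]$ and set $\epsilon=1/(4D^2)$. By \eqref{eq:par}, every player has at most $m^{c_0}$ strategies, where $c_0$ depends only on $D$. Every payoff depends on at most 201 addresses. The rule outputs a vertex at which the leader's mean action $\bar z$ is largest.

\subsection{Correctness}

\begin{proofof}{Theorem~\ref{thm:game} (Hard Games)}
Fix an instance as in Lemma~\ref{lem:typical}, and an $\epsilon$-Nash equilibrium. The payoff of an agent does not depend on the other agents of the same player. So no agent can gain more than $1/D$ by deviating, in unscaled payoffs. Let $y$ be the mean action of the imitator. Constants in the $O$-notation below do not depend on $D$.

\begin{claim}[Selectors]\label{cla:sel}
Every selector chooses every vertex $v$ with probability at most $y_v+3/D$. If $v$ is present and $y_v\ge0.01$, then the joint distribution of the row and column selectors, restricted to $v$, is within $O(1/D)$ in $\ell_1$ of $y_v^2$ times a mixture of uniform distributions on correctly named transversals.
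\end{claim}

\begin{proof}
Consider a selector with $k$ classes, and let $x(v,j)$ be the probability that it chooses vertex $v$ and class $j$. Suppose it deviates to a strategy with $x(v,j)=y_v/k$ for all $v,j$. It loses at most 1 in reward, and gains $D$ times the expected payoff of its tester. So the tester earns at most $2/D$. The tester's best response earns $\max_v\sum_j|x(v,j)-y_v/k|$, and therefore this maximum is at most $3/D$.

A deviation that keeps the vertex and the class changes only the reward. Hence the probe selector uses a wrong name at a present vertex with probability at most $1/D$. So at a present vertex $v$, a correctly named item of level $\ell$ has expected reward within $4/D$ of $y_v\ell/\Lambda$. Now let $y_v\ge0.01$. An action with a wrong name, or with level below $\Lambda/2$, can be improved by at least $1/200-8/D$, by moving to an item of level $\Lambda$ in the same class. Such actions therefore have probability $O(1/D)$. Finally, choosing a uniform class and then a random item of it is the same as choosing one random item from every class and then a uniform class.
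\end{proof}

Call a triple \emph{true} if it is a correctly named pointer whose table in the memory is planted. By Claim~\ref{cla:sel} and Lemma~\ref{lem:typical}, a true triple at a vertex with $y_v\ge0.06$ earns at least
\[0.4\cdot0.06^2-5\cdot10^{-4}-O(1/D)\ge3\cdot10^{-4}.\]
A triple that is not true, or whose vertex has $y_v<0.01$, earns at most $10^{-4}-5\cdot10^{-4}+O(1/D)\le-3\cdot10^{-4}$. So at most 200 triples earn a positive amount, and the reader can take them all. It follows that with probability $1-O(1/D)$, the set $I$ contains only true triples, and contains all true triples at vertices with $y_v\ge0.06$.

Every point of $\Sigma$ is within Euclidean distance $D^{-1/2}$ of a grid point, as one sees by averaging $D$ samples from it. The imitator's best response is the grid point nearest to $\bar z$, so $\E\|z'-y\|_2^2\le\E\|z'-\bar z\|_2^2\le2/D$. With probability $1-O(1/D)$ we thus have $\|z'-y\|_\infty\le0.04$ and $g(z',I)=g(z')$. By property 2 of Lemma~\ref{lem:map}, the point $\bar g=\E\,g(z',I)$ is within $O(D^{-1/2})$ of $g(\bar z)$. The same argument for the leader gives $\|\bar z-\bar g\|_2^2\le2/D$. For large $D$ we get $\|\bar z-g(\bar z)\|_\infty\le0.1$, and so $\bar z_{v_t}\ge0.9$.
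\end{proofof}

\section{What a Sparse Equilibrium Can Check}\label{sec:tools}

This section proves two general lemmas. The first will show that sparse equilibria survive a small random change of the memory. The second will describe which items the deviations can reach.

\subsection{Robustness to Resampling}

Let $\mu$ be a product distribution on a finite product space. A subset $\cA$ has \emph{width} $\kappa\ge1$ if every point outside $\cA$ has at most $\kappa$ coordinates such that no point of $\cA$ agrees with it on all of them. For a point $\xi$, let $\xi^p$ be obtained by redrawing each coordinate from $\mu$, independently with probability $p$. A random point $\zeta$ is a \emph{$p$-perturbation} of $\xi$ if it can be coupled with $\xi^p$ so that $\Pr[\zeta_j\ne\xi^p_j\mid\zeta]\le2p$ for every coordinate $j$.

\begin{lemma}[Robustness]\label{lem:robust}
Let $\cA$ have width $\kappa$, and let $1/p\ge4\kappa$ be an integer. Let $\cE$ be the set of points $\xi\in\cA$ that have a $p$-perturbation $\zeta$ with $\Pr[\zeta\notin\cA]\ge\beta$. Then $\mu(\cE)\le\exp(-\beta/(4p\kappa))$.
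\end{lemma}

\begin{proof}
If $\zeta\notin\cA$, then $\xi^p$ agrees with $\zeta$ on its $\kappa$ witnessing coordinates with probability at least $1/2$. So $\Pr[\xi^p\notin\cA]\ge\beta/2$ for every $\xi\in\cE$.

Assume $\mu(\cE)>0$. Draw $\xi$ from $\mu$ conditioned on $\cE$, and draw $\xi'$ from $\mu$. Color the coordinates independently and uniformly with $1/p$ ordered colors. For a fixed coloring, the chain rule writes $\ln(1/\mu(\cE))$ as a sum over the colors $k$. The $k$'th term is the expected relative entropy, with respect to $\mu$, of the part of $\xi$ of color $k$ given the parts of earlier colors. A distribution that avoids a set of measure $\phi$ has relative entropy at least $-\ln(1-\phi)\ge\phi$. So for a uniform color $k$,
\[
\ln\frac1{\mu(\cE)}\ \ge\ \frac1p\,\Pr\big[\text{no point of $\cA$ agrees with $\xi$ on the colors before $k$ and with $\xi'$ on color $k$}\big].
\]
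Replacing the part of color $k$ in $\xi$ by that of $\xi'$ gives a point distributed as $\xi^p$. With probability at least $\beta/2$ it lies outside $\cA$, and then its witnessing coordinates use at most $\kappa$ other colors. The order of the colors can be randomized without changing this point. These colors then all precede $k$ with probability at least $1/(\kappa+1)\ge1/(2\kappa)$. So the displayed probability is at least $\beta/(4\kappa)$.
\end{proof}

\subsection{A Covering Lemma}

In our application $d$ is a pure strategy, $j$ is a position in the opponent's list, and $I(d,j)$ is the set of items whose names the corresponding payoff uses. The two strategies may jointly determine a name that neither determines alone. The lemma shows that this helps little.

\begin{lemma}[Covering]\label{lem:cover}
Let $0<\eta<1$, let $\rho$ and $s\ge200\rho/\eta^2$ be positive integers, and let $S=s^2$. Let $I(d,j)$ be finite sets, where $d$ ranges over a finite set and $j\in[S]$. Suppose that for every $k\le s$, the union of the sets $I(d,j)$ over any $k$ or fewer values of $d$ and any $k$ or fewer values of $j$ has size at most $2\rho k$. Then there are sets $Z$, $P_j$ and $Q_d$ such that:
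\begin{enumerate}
\item $|Z|\le10\rho s$, $|P_j|\le6\rho$ and $|Q_d|\le4\rho$;
\item every element outside $Z$ lies in fewer than $s$ of the sets $P_j$;
\item for every $d$, we have $I(d,j)\subseteq Z\cup P_j\cup Q_d$ for all but at most $\eta S$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an element \emph{heavy} for $d$ if it lies in $I(d,j)$ for at least $s$ indices $j$. Start with $Z_1=\emptyset$. While some $d$ has $4\rho$ heavy elements outside $Z_1$, add $4\rho$ of them to $Z_1$. Suppose that this happens $s$ times. Take these values of $d$, and $s$ independent random indices $j$. Their union contains each of the $4\rho s$ added elements with probability at least $1-(1-1/s)^s>1/2$, contrary to the hypothesis. So $|Z_1|\le4\rho s$. Let $Q_d$ be the set of elements outside $Z_1$ that are heavy for $d$.

We build the sets $P_j$ in rounds, starting from empty sets. An element is \emph{full} if it lies in at least $s$ of them, and an index $j$ is \emph{full} if $|P_j|=6\rho$. An index $j$ is \emph{open} for $d$ if it is not full, and $I(d,j)\setminus P_j$ has an element that is neither full nor heavy for $d$. In each round we choose a $d$ with at least $\eta S/2$ open indices, and add one such element to $P_j$ for each of them. We stop when there is no such $d$.

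There are at most $k=\lceil12\rho/\eta\rceil\le s$ rounds. Every element lies in fewer than $2s$ sets $P_j$, and at most $6\rho S/s=6\rho s$ elements are full. Let $Z$ consist of $Z_1$ and the full elements. Properties 1 and 2 hold. The inclusion in property 3 holds for every index that is neither open nor full. It remains to show that fewer than $\eta S/2$ indices are full.

Suppose not, and let $W$ be any set of at most $6\rho k$ elements. The average of $|P_j\cap W|$ over the full indices is at most $6\rho k\cdot2s/(\eta S/2)\le3\rho$. So we can greedily choose $k$ full indices, each of which contributes at least $3\rho$ new elements. These $3\rho k$ elements lie in the union of the sets $I(d,j)$ over the chosen indices and the values of $d$ used in the rounds. This contradicts the hypothesis.
\end{proof}

\section{An Uninformative Solver}\label{sec:solver}

In this section a call describes a bimatrix game $H$ with at most $N$ strategies per player. Each payoff is computed by a decision tree that reads at most $t$ distinct addresses. We call these trees the \emph{entries} of $H$, and write $H(M)$ for the game that they compute from a memory $M$.

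\begin{theorem}[Uninformative Solver]\label{thm:solver}
There is a randomized solver, which knows the instance and always returns a $\delta$-WSNE, such that every randomized algorithm that makes $t$ calls outputs $v_t$ with probability at most $R^{-1/5}$. The probability is over the instance and all the coins.
\end{theorem}

Number the calls $i=0,\dots,t-1$. At call $i$ the solver prepares an $S$-sparse \emph{proposal}. For this it uses only the dummies, the vertices $v_0,\dots,v_i$, the records of all these, and the tables $\Phi_0,\dots,\Phi_i$. It returns the proposal if it is a $\delta$-WSNE of $H(M)$, and an exact equilibrium otherwise. In the \emph{virtual run}, the algorithm is always given the proposal.

\begin{lemma}[One Call]\label{lem:call}
In the virtual run, each proposal is a $\delta$-WSNE of its game $H(M)$ with probability $1-O(R^{-1/3})$.
\end{lemma}

\subsection{Construction}

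Fix a call $i$, with game $H$. We refer to $v_{i+1},\dots,v_t$ as the \emph{future} vertices. The solver will solve a game in which the line stops at $v_i$. It will then arrange that the cells examined by this solution show no sign of $\Phi_i$.

\paragraph{Items Found by an Entry}
Let $M^\circ$ be the true memory with all addresses of $v_i,\dots,v_t$ set to 0. For an entry $e$, let $A(e)$ be the set of addresses read at those nodes of $e$ that are reached by at most $27\rho^3$ answers different from $M^\circ$. Then
\[|A(e)|\le t(2t+1)^{27\rho^3}\le R^\Lambda\le m^\gamma.\]
We say that $e$ \emph{finds} an item of one of $v_i,\dots,v_t$ if that item appears with its right name in an address of $A(e)$. The items of $v_i$ that $e$ finds depend only on $e$, on $M^\circ$ and on the names of $v_i$.

\paragraph{Thinning}
A random \emph{thinning} $\theta$ modifies the record of $v_i$. Each strong item is independently \emph{kept} with probability $1/R$, and \emph{dropped} otherwise. A dropped item gets the empty score, and its cells in all tables of the record get fresh unbiased values. Let $M_0$ be $M^\circ$ with the thinned record stored at $v_i$, and with no table of $v_i$ overridden. Let $w=w(\theta)$ be the lexicographically first $S$-sparse $(\delta/4)$-WSNE of $H(M_0)$ (Fact~\ref{fac:sparse}).

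\paragraph{The Examined Cells}
For a pure strategy $d$ of either player, let $e(d,j)$ be the entry that gives the payoff of $d$ against the $j$'th strategy in the opponent's list in $w$. Let $I(d,j)$ be the set of items of $v_i$ that it finds. Apply Lemma~\ref{lem:cover} with $\eta=\delta/8$ to each player. Let $Z$ be the union of the two sets $Z$, let $P_1,\dots,P_{2S}$ list all the sets $P_j$, and define
\[K=K(\theta)=\{\text{cells }(a,b)\ :\ a,b\in Z\cup P_j\text{ for some }j\}.\]
If the hypothesis of the lemma fails, take all these sets to be empty.

We have $|Z|\le20\rho s$. So an item outside $Z$ lies in at most $|Z|+2s\cdot6\rho\le\Delta$ cells of $K$. Charge each cell of $K$ to an item outside $Z$ when it has one, and to its row item otherwise. This shows that
\begin{equation}\label{eq:K}
\text{any $k$ items span at most $\Delta k$ cells of $K$, and $K$ involves at most $32\rho S$ items.}
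\end{equation}

\paragraph{Choosing the Thinning}
Let $\cP$ be the law of a planted table for the true scores of $v_i$. Let $\cP_K$ be the same law with the cells of $K$ made unbiased. The solver picks $\theta$ with probability proportional to $\Pr[\theta]\cdot\cP_{K(\theta)}(\Phi_i)$, and proposes $w(\theta)$.

\subsection{Correctness}

\begin{proofof}{Theorem~\ref{thm:solver} (Uninformative Solver)}
By Lemma~\ref{lem:call}, the real and virtual runs differ with probability $O(tR^{-1/3})=O(R^{-7/30})$. Condition on everything that the virtual run uses. Then $v_t$ is uniform among the vertices other than the dummies and $v_0,\dots,v_{t-1}$. Except with probability $e^{-\Omega(m)}$, there are at least $m/4$ of these. So the virtual run outputs $v_t$ with probability $O(1/m)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:call} (One Call)}
Fix the coins of the algorithm. Then $H$ is determined by the earlier proposals, and the pair $(H,w)$ has at most $N^{2St}$ possible values. Given $v_0,\dots,v_i$, the pair $(H,M^\circ)$ is independent of the record of $v_i$ and of $\Phi_i$.

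In the \emph{ideal experiment}, $\theta$ is a random thinning, and afterwards $\Phi_i$ is drawn from $\cP_{K(\theta)}$ rather than from $\cP$. Everything else is unchanged.

\begin{claim}[Ideal Experiment]\label{cla:ideal}
The real and ideal experiments are at total variation distance $O(R^{-1/3})$.
\end{claim}

\begin{proof}
Given $\Phi_i$ and everything else, $\theta$ has the same law in both experiments. So it suffices to bound the expected distance between $\cP$ and $\E_\theta\cP_{K(\theta)}$.

Let $K^*$ be the set of cells of $K$ whose two items are both strong and kept. If $K$ involves no dropped item, then $\cP_K=\cP_{K^*}$. An item is dropped with probability at most $1/R$, and its thinned score is empty with probability at least $1/2$. So given the thinned record, each item is dropped with probability at most $2/R$. The thinned record, $H$ and $M^\circ$ determine $K$. By \eqref{eq:K}, replacing $K$ by $K^*$ costs at most $64\rho S/R$.

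Now fix the true record, and let $\theta,\theta'$ be independent thinnings. For a cell of mean $u\le1/2$, the likelihood ratio of an unbiased value has second moment $1/(1-u^2)\le2$. Hence
\[1+\chi^2\big(\E_\theta\cP_{K^*(\theta)}\,\big\|\,\cP\big)\le\E\,2^{|K^*(\theta)\cap K^*(\theta')|}.\]
The cells in this intersection are spanned by those strong items of $K(\theta)$ that $\theta'$ keeps. By \eqref{eq:K} and \eqref{eq:par}, the right side is at most $(1+2^\Delta/R)^{32\rho S}\le1+R^{-2/3}$. Total variation distance is at most $\sqrt{\chi^2}$.
\end{proof}

From now on we work in the ideal experiment.

\begin{claim}[Few Names are Found]\label{cla:names}
With probability $1-O(1/m)$, the hypothesis of Lemma~\ref{lem:cover} holds for both players, and for every $d$ the entries $e(d,1),\dots,e(d,S)$ together find at most $\rho$ items of future vertices.
\end{claim}

\begin{proof}
For any $2S$ entries, the sets $A(e)$ contain at most $\sqrt m$ (item, name) pairs. If the names are independent of these entries, then $h$ or more items are found with probability at most $m^{-h/2}$. Note that $m^{\rho/2}\ge2Nm$.

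The names of $v_i$ are independent of $(H,M^\circ)$. For each $k\le s$ there are at most $N^{2k}$ choices of $k$ rows and $k$ columns of $H$. So the entries of some such choice find $2\rho k$ items of $v_i$ with probability at most $N^{2k}m^{-\rho k}\le m^{-2k}$. This gives the first statement, whatever $w$ is. The names of the future vertices are independent of $(H,M^\circ,w)$. So the second statement fails with probability at most $2Nm^{-\rho/2}\le1/m$.
\end{proof}

When the event of Claim~\ref{cla:names} holds, every entry $e=e(d,j)$ finds at most $3\rho$ items. So $A(e)$ contains at most $27\rho^3$ live addresses of $v_i,\dots,v_t$. By induction along the tree we get:
\begin{quote}
$(*)$\ \ On every memory that differs from $M^\circ$ only at live addresses of $v_i,\dots,v_t$, the entry $e(d,j)$ reads only addresses in $A(e(d,j))$.
\end{quote}

We move from $M_0$ to the true memory $M$ in four steps. The intermediate memories are defined by \emph{weakening} the true record of $v_i$ and the table $\Phi_i$. From the true score of each dropped item we remove one uniformly random probe. This lowers the mean of a cell from $u$ to some $u'\ge u-4/\Lambda$, and we turn a value $+1$ into $-1$ with probability $(u-u')/(1+u)$. The cells of $K$ in $\Phi_i$ have $u=u'=0$. The resulting tables are correctly distributed for the weakened scores. Given $M$ and $\theta$, weakening changes each live address with probability at most $4/\Lambda$.

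Call the planted tables of the future vertices, together with $\Phi_i$, the \emph{special} tables. Fix an independent unbiased \emph{spare value} for each of their cells. Define:
\begin{itemize}
\item $M_1$ is $M^\circ$ with the weakened record stored at $v_i$, and with no table of $v_i$ overridden.
\item $M_3$ is the true memory $M$ after weakening.
\item Let $Q$ be a set of at most $10\rho$ row and column items of $v_i,\dots,v_t$, disjoint from $Z$. An item of $Q$ is specified using the position of its vertex on the line. Then $M_2(Q)$ is $M_3$ with every cell of a special table replaced by its spare value, unless the cell has an item in $Q$ or is a cell of $K$ in $\Phi_i$.
\end{itemize}
Say that a memory $M'$ \emph{accepts} if $w$ is a $(\delta/4)$-WSNE of $H(M')$. Thus $M_0$ accepts. For fixed $(H,w)$, a failure to accept is witnessed by the payoffs of two pure strategies, and hence by at most $2St$ addresses.

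\begin{claim}[Restoring Weakened Items]\label{cla:M1}
$M_1$ accepts with probability $1-O(R^{-1/2})$.
\end{claim}

\begin{proof}
A dropped item has different levels in $M_0$ and $M_1$. Given the scores and the active sets, its cells in the two memories are independent. All other cells agree. So we may generate both memories by drawing in advance, for every cell of every table of $v_i$, one independent value for each pair of levels. Condition on these values, on the active sets, on the names, and on $M^\circ$. Then $M_0$ and $M_1$ are the same function of the thinned scores $\xi$ and of the weakened scores $\zeta$, respectively. For fixed $(H,w)$, the accepting score vectors form a set of width $\kappa=4St$.

The coordinates of $\xi$ are independent, with a law $\mu$ that gives each level $\ell\ge1$ probability at least $R^{-2\ell-1}$. An item is dropped and then weakened to level $\ell$ with probability at most $R^{-2\ell-2}$. Both laws are uniform within a level. Given $\xi$, the coordinates of $\zeta$ are independent, and only empty scores change. Since $\mu(\emptyset)\ge1/2$, an empty score changes to $W\ne\emptyset$ with probability at most $p\mu(W)$, where $p=2/R$. So we can couple $\zeta$ with $\xi^p$, coordinate by coordinate, so that $\xi^p$ makes every change that $\zeta$ makes. Thus $\zeta$ is a $p$-perturbation of $\xi$.

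Apply Lemma~\ref{lem:robust} with $\beta=R^{-1/2}$ to every possible $(H,w)$. The exceptional sets have total probability at most $N^{2St}\exp(-\sqrt R/(32St))\le1/R$. Outside them, $M_1$ fails to accept with probability at most $\beta$.
\end{proof}

\begin{claim}[Decoys]\label{cla:M2}
With probability $1-O(R^{-1/2})$, the memory $M_2(Q)$ accepts for every $Q$.
\end{claim}

\begin{proof}
We use two coordinates for each vertex $u\notin\{v_0,\dots,v_i\}$. The \emph{vertex coordinate} is the record of $u$ if $u$ is a dummy, and is blank otherwise. The \emph{table coordinate} is the null table of $(+,u)$ at $v_i$ in $M_1$. Let $\xi$ be the vector of these coordinates, and condition on $v_0,\dots,v_i$ and on the remaining data that define $M_1$. Let $\mu$ be the product law under which a vertex coordinate is blank or a dummy record with probability $1/2$ each, and a table coordinate is a null table for the weakened scores. The law of $\xi$ differs from $\mu$ only in that the future vertices are blank. So its density is at most $2^t$.

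Apply Lemma~\ref{lem:robust} with $1/p=\lceil m^{1/4}\rceil$, $\beta=m^{-1/8}$ and $\kappa=2St$, to every possible $(H,w)$. The exceptional sets have total probability at most $2^tN^{2St}\exp(-m^{1/8}/(8St))\le1/m$. By Claim~\ref{cla:M1}, we may therefore assume that $M_1$ accepts, that $\xi$ is not exceptional, and that at least $m/4$ vertices are blank. Condition on $\xi$, $H$, $w$, $Z$ and $K$. The future vertices are now a uniformly random sequence of blank vertices.

Define $\zeta$ by giving the future vertices fresh dummy records, and redrawing the table coordinate of $v_{i+1}$. We check that $\zeta$ is a $p$-perturbation of $\xi$. Draw $\xi^p$, and consider the blank vertices that receive a record. Choose $v_{i+1}$ uniformly among those whose table coordinate is redrawn, and choose the other future vertices uniformly among the rest. Let $\zeta$ take its new values from $\xi^p$. There are enough vertices for this except with probability $e^{-\Omega(\sqrt m)}$, in which case we draw $\zeta$ independently. By symmetry among the blank vertices, $\zeta$ has the right law, and given $\zeta$ each coordinate differs from $\xi^p$ with probability at most $2p$. So the memory of $\zeta$ fails to accept with probability at most $m^{-1/8}$.

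Fix $Q$. Condition $\zeta$ on the event that, for each table in a special position, the active set consists exactly of the items of $Q$ at that vertex. This event has probability at least $\sigma^{20\rho}(1-\sigma)^{4tTU}\ge\sigma^{20\rho}/2$. The conditional law is the law of $M_2(Q)$, except on the cells of $K$ in $\Phi_i$ that have an item in $Q$, which are unbiased in $M_2(Q)$. There are at most $10\rho\Delta$ such cells, since $Q$ is disjoint from $Z$. Each changes the density by a factor of at most 2. So $M_2(Q)$ fails to accept with probability at most $2\sigma^{-20\rho}2^{10\rho\Delta}m^{-1/8}$. There are at most $\sigma^{-10\rho}$ sets $Q$. By \eqref{eq:par}, the total is at most $\sigma^{-34\rho}m^{-1/8}\le m^{-1/16}\le1/R$.
\end{proof}

\begin{claim}[Planting the Rest of the Line]\label{cla:M3}
If the events of Claims~\ref{cla:names} and~\ref{cla:M2} hold, then $w$ is a $(\delta/2)$-WSNE of $H(M_3)$.
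\end{claim}

\begin{proof}
Let $d,d'$ be pure strategies of one player, with $d'$ in her list. Let $Q$ consist of the row and column items in $(Q_d\cup Q_{d'})\setminus Z$, and of the future row and column items found by the entries $e(d,\cdot)$ and $e(d',\cdot)$. Then $|Q|\le10\rho$.

Take an index $j$ for which the inclusion in Lemma~\ref{lem:cover} holds for $d$. Suppose that $e(d,j)$ reads a cell of a special table in $M_3$. By $(*)$, it finds both items of the cell. If the cell belongs to a future vertex, these items are in $Q$. If it belongs to $\Phi_i$, they are in $Z\cup P_j\cup Q_d$, so the cell is in $K$ or has an item in $Q$. In all cases the cell has the same value in $M_2(Q)$. So $e(d,j)$ has the same value on both memories.

Hence the expected payoff of $d$ differs by at most $\eta=\delta/8$ between $M_3$ and $M_2(Q)$, and the same holds for $d'$. Since $M_2(Q)$ accepts, $d$ earns at most $\delta/4+2\eta=\delta/2$ more than $d'$ in $H(M_3)$.
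\end{proof}

It remains to undo the weakening. Condition on everything except the coins used for weakening. Suppose that the event of Claim~\ref{cla:names} holds, and that $w$ is not a $\delta$-WSNE of $H(M)$. Fix strategies $d,d'$ of one player, with $d'$ in her list, such that $d$ earns more than $\delta$ above $d'$.

By $(*)$, weakening changes each entry $e(d,j)$ or $e(d',j)$ with probability at most $27\rho^3\cdot4/\Lambda\le\delta/8$. So the advantage of $d$ changes by at most $\delta/4$ in expected absolute value. By Markov's inequality, with probability at least $1/2$ it still exceeds $\delta/2$ in $H(M_3)$. Therefore
\[
\Pr[w\text{ is not a $\delta$-WSNE of }H(M)]\le O(1/m)+2\Pr[w\text{ is not a $(\delta/2)$-WSNE of }H(M_3)].
\]
By Claims~\ref{cla:names}, \ref{cla:M2} and~\ref{cla:M3}, the right side is $O(R^{-1/2})$. Claim~\ref{cla:ideal} transfers this bound to the real experiment, at a cost of $O(R^{-1/3})$.
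\end{proofof}

\end{document}
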